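# Backward Induction or Perfect Prediction: An Axiomatic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite games with perfect information and strict preferences, whose players are drawn from an infinite pool, and solutions that select one outcome in each game. We impose three principles. A move depends on a subgame that immediately follows it only through the outcome anticipated there. A last mover does not pass up a better outcome that earlier players would have let her reach. Bystanders' payoffs and the origin of each payoff scale are irrelevant.

Without chance moves, exactly two solutions satisfy these principles: backward induction and the Perfect Prediction Equilibrium (PPE) of Fourny, Reiche and Dupuy. Neither efficiency nor symmetry between players is assumed. If such a solution departs from backward induction in one game, it is the PPE in every game.

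With chance moves, only backward induction satisfies the principles. With just two players and no chance, a third solution exists, but a stronger form of the first principle restores the dichotomy among ordinal solutions.

## 1 Introduction

The standard solution of a finite game with perfect information is its Subgame Perfect Equilibrium (SPE), computed by backward induction. Each subgame is played as though nothing had preceded it. A player who has been trusted therefore betrays whenever betrayal pays, and so she is not trusted in the first place.

Following Dupuy (1992, 2000), Fourny, Reiche and Dupuy (2014) constructed a different solution, the Perfect Prediction Equilibrium. Their players rule out any outcome whose prediction would have made an earlier player turn away. The PPE always exists, is unique and is Pareto-optimal. They associate the SPE with taking two boxes in Newcomb's problem and the PPE with taking one, and they propose that problem as a test of an agent's form of rationality.

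### 1.1 How many forms of rationality?

This account presents two forms of rationality, but it does not explain why the list should end there. Many intermediate theories seem reasonable. Some players might keep promises while others do not. A player might keep a promise when the sacrifice is small, or when she gains from being trusted, or only towards her immediate predecessor. If these theories were as coherent as the two extremes, the PPE would be one algorithm among many, and Newcomb's problem would say little about behavior in other games.

We show that three principles shared by the SPE and the PPE exclude every other solution. Under these principles, the choice of one player in one game with three outcomes determines how all players act in all games. The whole PPE algorithm, including the order in which it discards outcomes, is thus derived from a single kept promise.

### 1.2 The assumptions

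The main theorem concerns games that are:

- **finite, with perfect information and without chance moves;**
- **strict,** so that no player who moves is indifferent between two outcomes;
- **played by any finite group** taken from an infinite pool of players.

A solution selects one outcome in each such game. It need not select a Nash equilibrium outcome. It may treat different players differently, and it may use the sizes of payoff differences.

### 1.3 Outline of the paper

Section 2 states the principles and shows that both known solutions obey them. Section 3 gives the classification (Theorem 1) and its consequences for Pareto optimality. It then treats chance moves (Theorem 2) and the two-player domain (Theorem 3). Section 4 discusses earlier work. All proofs are in the annexes.

## 2 Anticipation

### 2.1 Games and contexts

Let $N$ be an infinite set of players. An *outcome* is a payoff vector in $\mathbb R^N$. We write $x\succ_m y$ if $x$ pays player $m$ more than $y$ does.

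**Definition 1 (Game, solution).** A *game* is a finite rooted tree. Each leaf carries an outcome. Each other node has at least two children and is assigned to a player, its *mover*. Each player who moves somewhere has different payoffs at different leaves. A single leaf is also a game.

A *solution* $F$ selects a leaf $F(G)$ in each game $G$. A node or subgame is *reached* if the path to that leaf visits it. The *behavior* at a node is the move made there if it is reached, and "not reached" otherwise.

We identify leaves with their outcomes. We write $\langle K_1,\dots,K_r\rangle_m$ for the game in which $m$ chooses one of the games $K_1,\dots,K_r$. For a set $X$ of outcomes, $\langle X\rangle_m$ is the game in which $m$ chooses an element of $X$.

A *context* $C$ is a game with one leaf left blank. Putting a game $K$ in the blank gives $C[K]$. We use this notation only when the result is strict. The *trivial* context consists of the blank alone.

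**Definition 2 (Acceptance).** Given a solution, $C$ *accepts* an outcome $x$ if $x$ is reached in $C[x]$. It *rejects* $x$ if $x$ is not reached in $C[x]$.

Acceptance describes how the past reacts when it is certain what will happen at the blank. The trivial context accepts every outcome.

### 2.2 Running examples

In the examples, Peter's payoff is listed first and Mary's second.

**The assurance game** is $\langle t,\langle x,y\rangle_{\rm Mary}\rangle_{\rm Peter}$ with
$$t=(0,0),\qquad x=(1,1),\qquad y=(-1,2).$$
Peter either stops at $t$ or trusts Mary. She can then keep her promise ($x$) or betray ($y$). Peter would accept $x$ and reject $y$, so Mary faces a form of Newcomb's problem. The SPE is $t$ and the PPE is $x$.

**The unwanted promise** is the same game with $t=(0,3)$. Mary would now rather not be trusted. The SPE is still $t$ and the PPE is still $x$.

### 2.3 Three principles

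The *anticipated outcome* of a subgame $K$ of $G$ is the outcome actually played in $K$ if $K$ is reached. If $K$ is not reached, it is $F(K)$, the solution of $K$ as a game of its own.

**Principle 1 (Anticipation).** Replacing a subgame by its anticipated outcome does not change the behavior at its parent node.

For a reached subgame, this says that the move into it survives a correct prediction of its result. For an unreached subgame, it says that the subgame is not avoided because of a threat to depart from its own solution. The principle does not say that a reached subgame is played according to its own solution. Nor does it say that the replacement preserves later play in other branches.

**Principle 2 (Last-mover rationality).** If $x\in X$ is reached in $C[\langle X\rangle_m]$, then $C$ rejects every $y\in X$ with $y\succ_m x$.

A last mover may give up a better outcome only if its anticipation would have kept her from moving. The principle does not require her to give it up in that case.

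**Principle 3 (Invariance).** The selected leaf does not change if the payoffs of players who move nowhere are altered, or if a constant is added to all payoffs of one player.

### 2.4 The two known solutions

We define the PPE by the quick algorithm of Fourny, Reiche and Dupuy (2014), which applies to any number of players. Initially every outcome *survives*. At each node, starting from the root, the mover goes to the child that contains her best survivor. A survivor below that child continues to survive if she prefers it to every survivor below the other children. All other outcomes are discarded. The leaf where this process ends is the PPE.

The survivors have a simple description. Let $u_1,\dots,u_k$ be the nodes above the blank of a context $C$, starting from the root, and let $m_1,\dots,m_k$ be their movers. Let $S_l$ be the set of outcomes below those children of $u_l$ that do not lead to the blank. Put $B_0=\mathbb R^N$ and
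$$B_l=\{o\in B_{l-1}: o\succ_{m_l}o' \text{ for all } o'\in S_l\cap B_{l-1}\},\qquad B(C)=B_k .$$
Thus $B(C)$ is defined by finitely many strict lower bounds on the payoffs of movers of $C$. There is at least one such bound if $C$ is not trivial.

**Lemma 1 (Survivors).** *The PPE reaches $K$ in $C[K]$ if and only if $K$ has an outcome in $B(C)$. In that case, the survivors on arrival at $K$ are exactly its outcomes in $B(C)$.*

**Proposition 1.** *The SPE and the PPE satisfy Principles 1–3. For both, replacing a subgame by its anticipated outcome preserves the behavior at all of its ancestors.*

## 3 Classification of the Solutions

In Sections 3.1 and 3.2, $F$ is any solution satisfying Principles 1–3. Lemmas 2 and 3 use only Principles 1 and 2.

### 3.1 Promise games

For $K=\langle K_1,\dots,K_r\rangle_m$, let $s(K)$ be the outcome that $m$ likes best among $F(K_1),\dots,F(K_r)$. This is the result of one step of backward induction.

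**Definition 3 (Promise game).** A game $K$ other than a leaf is a *promise game* if $F(K)\ne s(K)$.

If there is no promise game, induction on the tree shows that $F$ is the SPE.

**Example 1.** If $F$ selects $x$ in the assurance game, then that game is a promise game, since one step of backward induction gives $t$.

**Lemma 2 (Entry).**

1. *If $K$ is reached in $C[K]$, then $C$ accepts the outcome played in $K$.*
2. *If $C$ accepts $F(K)$ or $s(K)$, then $K$ is reached in $C[K]$.*
3. *If $C$ accepts $m$'s favorite element $x$ of $X$, then $x$ is reached in $C[\langle X\rangle_m]$.*

Part 2 gives a promise game two ways of being reached. Left alone, it yields $F(K)$. In a context that accepts none of its outcomes except $s(K)$, it must yield $s(K)$. So it adapts to its past, whoever plays in that past.

### 3.2 Contagion

We now let two promise games compete for the choice of another player. In the next lemma, $Z$ is a possibly empty set of further outcomes available to her.

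**Lemma 3 (Competition).** *Let $C[\langle K,L,Z\rangle_m]$ be a game, and write*
$$a=F(K),\qquad p=s(K),\qquad c=F(L),\qquad x=s(L).$$
*Suppose that:*

1. *$C$ accepts no outcome of $K$ other than $p$, and no outcome of $L$ other than $x$;*
2. *$p$ is reached in $C[\langle p,c,Z\rangle_m]$, and $x$ is reached in $C[\langle p,x,Z\rangle_m]$.*

*Then $x$ is reached in $C[\langle a,x,Z\rangle_m]$.*

**Example 2.** Let $K$ and $L$ be promise games played by Alice and Bob. Peter either takes $t=(0,0)$ or lets Mary choose between $K$ and $L$. Neither Peter nor Mary moves inside these two games, so we may set their payoffs there freely. Take
$$a=(-1,4),\qquad x=(2,3),\qquad p=(1,2),\qquad c=(-2,1),$$
and give them very low payoffs at the other leaves. Peter accepts only $p$ and $x$.

If $L$ were not reached, it would be anticipated to yield $c$, and $K$ would win Mary's choice with $p$. But against $p$, the game $L$ would win with $x$. So $L$ is reached. Then $K$ is not reached and is anticipated to yield $a$. Mary therefore takes $x$ over $a$, although she prefers $a$. The promise kept between Alice and Bob has forced her to keep one too.

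**Definition 4 (One-boxing, regular context).** Player $m$ *one-boxes* in $C$ if, whenever $C$ accepts some element of $X$, her best accepted element of $X$ is reached in $C[\langle X\rangle_m]$.

A context $C$ is *regular* if both of the following hold:

- If $C$ accepts $x$, then for all small $\varepsilon>0$ it accepts the outcome $x-\varepsilon$, obtained by lowering every payoff by $\varepsilon$.
- If $C$ is not trivial, it rejects every outcome whose payoffs to the movers of $C$ are all sufficiently low.

**Lemma 4 (Contagion).** *Let $H$ be a promise game and $C$ a regular context. If neither $m$ nor any mover of $C$ moves in $H$, then $m$ one-boxes in $C$.*

### 3.3 The main theorem

**Theorem 1 (Dichotomy).** *On the class of strict finite perfect-information games without chance moves, with players from an infinite pool, the solutions satisfying Principles 1–3 are exactly the SPE and the PPE.*

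The proof uses Lemma 4 twice. First, one promise game generates promise games played by new players. These in turn force everyone to one-box, including the players of the original game.

### 3.4 Pareto optimality

An outcome of a game is *Pareto-optimal* if no other outcome is better for all movers.

**Corollary 1.** *For a solution satisfying Principles 1–3 on the class of Theorem 1, the following are equivalent:*

1. *It differs from the SPE in at least one game.*
2. *Mary keeps her promise in the assurance game.*
3. *It selects a Pareto-optimal outcome in every game.*
4. *It is the PPE.*

*Moreover, the SPE is the only such solution that always gives every mover at least her SPE payoff.*

Under the principles, a population cannot contain both one-boxers and two-boxers. Nor can Mary keep only the promises that benefit her. If she keeps her promise in the assurance game, she also keeps the unwanted promise, which gives her the worst of her three payoffs.

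### 3.5 Chance moves

Now allow chance nodes, whose children have given positive probabilities. A *play* is a subtree containing the root, one child of each decision node that it contains, and all children of each chance node that it contains. Its outcome is its expected payoff vector. A game is strict if different plays give different expected payoffs to each mover.

A solution selects a play, and a node is reached if it belongs to that play. The outcome played in a reached subgame is the outcome of the restricted play. Behavior at a chance node consists only of being reached or not. With these conventions the three principles apply unchanged, with "play" in place of "leaf" in Principle 3.

**Theorem 2 (Chance).**

1. *On strict finite perfect-information games with chance moves, with players from an infinite pool, backward induction is the only solution satisfying Principles 1–3.*
2. *Even on two-player games with chance moves, no solution that always selects a Pareto-optimal play (in expected payoffs) satisfies both Principle 2 and the part of Principle 1 that concerns reached subgames.*

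The obstruction is a single fair coin that leads to one of two promises. Keeping either promise is enough to earn Peter's trust, so neither is necessary, and Principle 2 makes Mary break both.

### 3.6 The role of the hypotheses

The proof of Theorem 1 brings in new players. To see whether this is needed, consider the *two-player domain*. There, only Peter and Mary exist, both have strict preferences, and there is no chance.

Call a solution *ordinal* if it depends on payoffs only through the two rankings. Call *strong anticipation* the version of Principle 1 that preserves behavior at all ancestors of the subgame.

**Theorem 3 (Two players).** *On the two-player domain:*

1. *Some ordinal solution other than the SPE and the PPE satisfies Principles 1–3.*
2. *The SPE and the PPE are the only ordinal solutions satisfying strong anticipation and Principle 2.*

No principle can be dropped from Theorem 1:

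- Always moving towards one's best outcome in the current subgame satisfies Principles 2 and 3.
- Backward induction with reversed preferences satisfies Principles 1 and 3.
- A variant of the solution in Theorem 3(1), given in Annex C, satisfies Principles 1 and 2.

The first two rules select $y$ in the assurance game and a worst outcome in a one-player game, respectively, so neither is the SPE or the PPE.

## 4 Related Work

### 4.1 Perfect Prediction

The reading of the assurance game as a Newcomb problem, and the thesis of two rationalities, are due to Dupuy (1992, 2000). Fourny, Reiche and Dupuy (2014) defined the PPE and proved existence, uniqueness and Pareto optimality. Our notion of acceptance formalizes their idea of a reaction function of the past, and Lemma 1 restates their algorithm. Fourny extended the concept to normal forms (2017) and to imperfect information (2019), where it need not exist, and gave it a Kripke semantics (2018).

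These works assume from the outset that all players reason under perfect prediction. Their uniqueness theorems say that a given elimination procedure leaves at most one outcome. Theorem 1 concerns the choice of the solution concept itself, and it obtains universal one-boxing as a conclusion.

### 4.2 Axioms for backward induction

Principle 1 descends from the truncation consistency of Harsanyi and Selten (1988). They pair it with subgame consistency, under which every subgame is played according to its own solution. We drop that requirement and truncate a reached subgame at its actual outcome.

Other axiomatic work includes Peleg and Tijs (1996) on Nash equilibrium, Brandenburger and Friedenberg (2009) on backward induction, and Govindan and Wilson (2025) on equilibrium selection. The last of these also embeds a game in larger games with additional players. To our knowledge, no earlier set of axioms yields the SPE and the PPE together as its only solutions.

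The shape of our argument is borrowed from proofs of Arrow's (1951) theorem, in which decisiveness over one pair of alternatives spreads to all pairs.

The treatment of unreached subgames is a substantive assumption. It is disputed in the literature on the backward induction paradox (Pettit and Sugden 1989), and theories that reject it fall outside Theorem 1. Theorem 2(2) does not use it.

### 4.3 Other routes to cooperation

Shiffrin et al. (2009), as described by Fourny (2019), seek Pareto improvements of the SPE for two players. By Corollary 1, any rule that improves on the SPE in this sense, and is defined for arbitrarily many players, must violate one of our principles. Program equilibrium (Tennenholtz 2004) also obtains cooperation from transparency, but it generally supports many outcomes and does not select one.

## 5 Conclusion

For strict games without chance and with arbitrarily many players, three principles leave room for exactly the two forms of rationality that Dupuy proposed, and the assurance game tells them apart. The same principles leave no room for the PPE once chance moves are allowed. The table summarizes the results.

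| Domain | Requirements | Solutions |
|---|---|---|
| Infinite pool, no chance | Principles 1–3 | SPE and PPE |
| Infinite pool, no chance | Principles 1–3, Pareto optimality | PPE |
| Infinite pool, chance | Principles 1–3 | SPE |
| Two players, no chance | Principles 1–3 | At least three |
| Two players, no chance | Strong anticipation, Principle 2, ordinality | SPE and PPE |

We have not classified set-valued or randomized solutions, nor all solutions of Principles 1–3 for a fixed finite population.

## References

Arrow, K. J. (1951). *Social Choice and Individual Values.* Wiley.

Brandenburger, A., Friedenberg, A. (2009). What is an axiom for backward induction? Working paper.

Dupuy, J.-P. (1992). Two temporalities, two rationalities: a new look at Newcomb's paradox. In *Economics and Cognitive Science.* Pergamon.

Dupuy, J.-P. (2000). Philosophical foundations of a new concept of equilibrium in the social sciences: projected equilibrium. *Philosophical Studies* 100.

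Fourny, G. (2017). Perfect prediction in normal form: superrational thinking extended to non-symmetric games. arXiv:1712.05723.

Fourny, G. (2018). Kripke semantics of the Perfectly Transparent Equilibrium. Technical report.

Fourny, G. (2019). Perfect prediction in Minkowski spacetime. arXiv:1905.04196.

Fourny, G., Reiche, S., Dupuy, J.-P. (2014). Perfect Prediction Equilibrium. arXiv:1409.6172.

Govindan, S., Wilson, R. (2025). Axiomatic equilibrium selection in generic extensive-form games. arXiv:2504.16908.

Harsanyi, J. C., Selten, R. (1988). *A General Theory of Equilibrium Selection in Games.* MIT Press.

Peleg, B., Tijs, S. (1996). The consistency principle for games in strategic form. *International Journal of Game Theory* 25, 13–34.

Pettit, P., Sugden, R. (1989). The backward induction paradox. *Journal of Philosophy* 86.

Shiffrin, R., et al. (2009). Unpublished draft, discussed in Fourny, Reiche and Dupuy (2014) and Fourny (2019).

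Tennenholtz, M. (2004). Program equilibrium. *Games and Economic Behavior* 49.

## Annex A – Proofs of the Lemmas and of the Main Theorem

Taking a subgame, or replacing a subgame by one of its outcomes, preserves strictness. We use this without further mention.

**Proof of Lemma 1.** Let $u_{k+1}$ be the root of $K$. We show by induction on $l$ that $u_{l+1}$ is reached exactly when some outcome below it lies in $B_l$, and that these outcomes are then the survivors. This is clear for $l=0$.

Let $l\ge1$. If $u_l$ is not reached, no outcome below it lies in $B_{l-1}$, and hence none lies in $B_l$. If $u_l$ is reached, the survivors below its other children form $S_l\cap B_{l-1}$. The mover goes to $u_{l+1}$ exactly when some survivor there is better for her than all of these. The survivors with this property are the outcomes below $u_{l+1}$ that lie in $B_l$. ∎

**Proof of Proposition 1.** For the SPE, the anticipated outcome of any subgame is its backward induction value. Substituting this value changes no other choice. Principles 2 and 3 are immediate.

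The PPE uses only the movers' rankings, which gives Principle 3. By Lemma 1, a context $C$ accepts $o$ exactly when $o\in B(C)$. A reached last mover takes her best outcome in $B(C)$, which gives Principle 2.

Now consider $C[K]$. If $K$ is reached, its anticipated outcome is a survivor and so lies in $B(C)$. The blank is therefore still reached after the replacement.

If $K$ is not reached, let $u$ be its last reached ancestor. The best survivor for the mover at $u$ lies below a child that does not lead to $K$. Replacing $K$ by any one of its outcomes leaves the context of $u$ unchanged and only deletes other outcomes. By Lemma 1, $u$ is still reached and the same move is made there.

In both cases the behavior at every ancestor is preserved. ∎

**Proof of Lemma 2.** The trivial context accepts everything. By Principle 2, $F(\langle X\rangle_m)$ is therefore $m$'s favorite element of $X$. This settles the case of a trivial $C$, so let $C$ be nontrivial.

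1. Replace $K$ by the outcome played in it. By Principle 1, the parent is still reached and still leads to the blank.

2. Suppose that $K$ is not reached. By Principle 1, the blank is not reached in $C[F(K)]$, so $C$ rejects $F(K)$.

   Next, replace the children $K_1,\dots,K_r$ of $K$, one at a time, by $F(K_1),\dots,F(K_r)$. At each step the child is unreached, so Principle 1 keeps the root of $K$ unreached. The resulting subgame $K'$ has $F(K')=s(K)$. By the previous paragraph, applied to $K'$, the context rejects $s(K)$.

3. The node is reached by part 2. Principle 2 excludes every choice other than $x$. ∎

**Proof of Lemma 3.** Let $G=C[\langle K,L,Z\rangle_m]$. We first show that $L$ is reached in $G$. Suppose that it is not.

By hypothesis 2, the context $C[\langle\,\cdot\,,c,Z\rangle_m]$ accepts $p=s(K)$. By Lemma 2(2), $K$ is reached in $C[\langle K,c,Z\rangle_m]$. This game is $G$ with $L$ replaced by its anticipated outcome, so Principle 1 shows that $K$ is reached in $G$.

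The outcome played in $K$ is accepted by $C$, by Lemma 2(1) applied to $\langle K,L,Z\rangle_m$. By hypothesis 1, it is $p$. By Principle 1, $p$ is then reached in $C[\langle p,L,Z\rangle_m]$.

However, by hypothesis 2 the context $C[\langle p,\,\cdot\,,Z\rangle_m]$ accepts $x=s(L)$. By Lemma 2(2), $L$ is reached in that same game. Player $m$ cannot make both moves, a contradiction.

Thus $L$ is reached in $G$ and $K$ is not. Replacing $K$ by its anticipated outcome $a$ shows that $L$ is reached in $C[\langle a,L,Z\rangle_m]$. The outcome played there is accepted by $C$, so it is $x$. Replacing $L$ by this outcome shows that $x$ is reached in $C[\langle a,x,Z\rangle_m]$. ∎

**Proof of Lemma 4.** Let $P$ consist of $m$ and the movers of $C$, and let $Q$ be the set of movers of $H$. These sets are disjoint. By Principle 3, only the payoffs of $P$ matter in games of the form $C[o]$ or $C[\langle Y\rangle_m]$. We may therefore change the other payoffs in such games freely.

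Let $x$ be $m$'s best accepted element of $X$. We use induction on the number $k$ of elements of $X$ that she prefers to $x$. The case $k=0$ is Lemma 2(3).

For $k\ge1$, write $X=\{a,x\}\cup Z$ as a disjoint union, with $a\succ_m x$. Then $C$ rejects $a$, so $C$ is not trivial.

Take two copies $K$ and $L$ of $H$. The players in $Q$ keep their payoffs in $K$ and have a large constant added to them in $L$. At the leaves of $C$ and $Z$, give them distinct payoffs not used elsewhere. By Principle 3, applied to the copies and their subgames, $F$ and $s$ select the same leaves in $K$ and $L$ as in $H$, whatever payoffs we assign to $P$. Since $F(H)\neq s(H)$, we can assign these as follows:

- the leaf $F(K)$ gets the payoffs of $a$;
- the leaf $s(K)$ gets those of $p=x-\varepsilon$;
- the leaf $s(L)$ gets those of $x$;
- all other leaves of $K$ and $L$, including $c=F(L)$, get distinct low payoffs.

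By regularity, we can take $\varepsilon>0$ so small that $C$ accepts $p$, no tie arises, and $m$ ranks no element of $Z$ between $p$ and $x$. We can also take the low payoffs to be below all others, and so low that $C$ rejects those leaves. Then $C[\langle K,L,Z\rangle_m]$ is strict, and hypothesis 1 of Lemma 3 holds.

The best accepted element of $\{p,c\}\cup Z$ is $p$, and that of $\{p,x\}\cup Z$ is $x$. In each set, exactly $k-1$ elements are better for $m$. The induction hypothesis therefore gives hypothesis 2. By Lemma 3, $x$ is reached in $C[\langle a,x,Z\rangle_m]$. ∎

**Proof of Theorem 1.** Both solutions satisfy the principles by Proposition 1. Conversely, let $F$ satisfy them and differ from the SPE. Then there is a promise game $H$.

*Step 1: every player one-boxes in every regular context.* Fix a player $m$ and a regular context $C$. Choose two distinct players $i,j\neq m$ who move neither in $H$ nor in $C$.

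The context $\langle t,\,\cdot\,\rangle_i$ accepts exactly the outcomes that $i$ prefers to $t$, so it is regular. By Lemma 4, $j$ one-boxes in it. Hence the assurance game, with $i$ as Peter and $j$ as Mary, is a promise game. Neither $m$ nor any mover of $C$ moves in this new promise game. A second application of Lemma 4 shows that $m$ one-boxes in $C$.

*Step 2: $F$ is the PPE.* We use induction on the number of leaves, the case of one leaf being trivial. Let $p$ be the PPE of $G$, and let $u$ be its parent. Write
$$G=C[\langle p,K_1,\dots,K_r\rangle_m].$$
By Lemma 1, $p$ is $m$'s best outcome among those below $u$ that lie in $B(C)$.

Every game $C[o]$ has fewer leaves than $G$. By induction and Lemma 1, $C$ accepts $o$ under $F$ exactly when $o\in B(C)$. The description of $B(C)$ by strict lower bounds shows that $C$ is regular.

If all $K_i$ are leaves, Step 1 gives $F(G)=p$.

Otherwise, choose a $K_i$ that is not a leaf, and replace it by its anticipated outcome under $F$. The new game $G'$ has fewer leaves. In $G'$, $p$ is still $m$'s best outcome below $u$ in $B(C)$, so it is the PPE of $G'$ by Lemma 1. By induction, $F(G')=p$. By Principle 1, the behavior at $u$ is the same in $G$ and $G'$. Hence $F(G)=p$. ∎

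**Proof of Corollary 1.** In the assurance game the SPE selects $t$, which is not Pareto-optimal, and the PPE selects $x$.

The PPE is always Pareto-optimal (Fourny, Reiche and Dupuy 2014). For any number of players, this can be seen as follows. Suppose that another outcome $o$ is better than the PPE outcome $p$ for all movers. Let $C$ be the context of their last common ancestor. Since $p\in B(C)$, also $o\in B(C)$. So $o$ is a survivor at that node, and $p$ is discarded there, a contradiction.

The equivalences now follow from Theorem 1. The last assertion follows because, in the unwanted promise, Mary gets $1$ under the PPE and $3$ under the SPE. ∎

## Annex B – Games with Chance Moves

**Proof of Theorem 2.** Consider the *coin game*. Peter either takes $t=(0,0)$ or tosses a fair coin, which leads to one of
$$M_1=\langle x_1,y_1\rangle_{\rm Mary},\qquad M_2=\langle x_2,y_2\rangle_{\rm Mary},$$
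where
$$x_1=(4,2),\qquad y_1=(-2,4),\qquad x_2=(6,2),\qquad y_2=(-2,6).$$
The game is strict. Its plays other than $t$ have these outcomes:

| | $x_2$ | $y_2$ |
|---|---|---|
| $x_1$ | $(5,2)$ | $(1,4)$ |
| $y_1$ | $(2,3)$ | $(-2,5)$ |

Let $G_i$ be the coin game with $M_i$ replaced by $y_i$.

*Claim.* Under Principle 2 and the part of Principle 1 on reached subgames, if the coin is tossed in both $G_1$ and $G_2$, then it is not tossed in the coin game.

Indeed, the hypothesis says that the context of each $M_i$ in the coin game accepts $y_i$. If the coin were tossed, Principle 2 would make Mary choose $y_1$ and $y_2$. Replacing the chance node by the outcome played there, we would find that Peter chooses $(-2,5)$ over $(0,0)$. This contradicts Principle 2 and proves the claim.

*Part 2.* In each of the three games, $t$ is Pareto-dominated by another play. A Pareto-optimal solution therefore tosses the coin in all three, contrary to the claim.

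*Part 1.* Backward induction satisfies the principles, as in Proposition 1. Let $F$ be any solution that satisfies them.

For a game $K$ whose root is a chance node, define $s(K)$ as the play that follows $F$ in each child. Lemmas 2 and 3 hold with the same proofs. In the proof of Lemma 2(2), if the root of $K$ is a chance node, then $K'$ has a single play, whose outcome is that of $s(K)$.

Suppose that $F$ is not backward induction. Then the plays $F(H)$ and $s(H)$ differ in some game $H$. We first obtain a promise game without chance.

Choose distinct players $i,j$ other than Peter, Mary and the movers of $H$. Let $\chi$ be the indicator of the leaves of the play $s(H)$. Its expectation is $1$ on that play and less than $1$ on every other play.

Take two copies $K,L$ of $H$, adding a large constant to the payoffs of the movers in $L$. In both copies, give $i$ the payoff $\chi$. In each copy, give $j$ an affine function of $\chi$, chosen so that her expected payoffs from
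$$a=F(K),\qquad x=s(L),\qquad p=s(K),\qquad c=F(L)$$
are $4,3,2,1$. By Principle 3, these assignments do not affect which plays $F$ and $s$ select in the copies.

Choose an outcome $t'$ that $i$ ranks below $p$ and $x$ and above all other plays of $K$ and $L$. A small perturbation of $t'$ and of the payoffs of $i$ and $j$ preserves these inequalities and makes $\langle t',\langle K,L\rangle_j\rangle_i$ strict.

Apply Lemma 3 with $C=\langle t',\,\cdot\,\rangle_i$ and $Z=\emptyset$. Hypothesis 1 holds by the choice of $t'$, and hypothesis 2 holds by Lemma 2(3). Hence $F$ selects $x$ in
$$H'=\langle t',\langle a,x\rangle_j\rangle_i ,$$
whereas $s(H')=t'$. So $H'$ is a promise game without chance in which neither Peter nor Mary moves.

Now write $G_1=D[M_2]$. In $D[o]$, the anticipated outcome of the chance node is $(y_1+o)/2$, whether or not it is reached. By Principles 1 and 2, $D$ accepts $o$ exactly when Peter prefers $(y_1+o)/2$ to $t$. Thus $D$ is regular and accepts $x_2$.

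The proof of Lemma 4 applies to $H'$ and $D$. The only change is that strictness excludes finitely many further values of the freely chosen payoffs. So Mary one-boxes in $D$, and the coin is tossed in $G_1$. The same argument, using $x_1$, shows that it is tossed in $G_2$.

In particular, the context of $M_1$ in the coin game accepts $y_1=F(M_1)$. By Lemma 2(2), $M_1$ is reached, so the coin is tossed in the coin game. This contradicts the claim. ∎

## Annex C – The Two-Player Domain

**Proof of Theorem 3(1).** Write $x\gg t$ if $x$ is better than $t$ for both players. We assign values from the leaves upwards. A leaf's value is its outcome. A node's value is its mover's favorite among the values of its children, unless the node is *special*. A node is special if:

- it belongs to Peter and has two children, with values $t\succ_{\rm Peter}y$;
- the child with value $y$, called the *promiser*, belongs to Mary and has two children, with values $y\succ_{\rm Mary}x$;
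- $x\gg t$.

A special node has value $x$. Let $F(G)$ be the value of the root.

This solution is ordinal. It equals the SPE when only one player moves, so it satisfies Principle 3. It selects $x$ in the assurance game and $t$ in the unwanted promise, so it is neither the SPE nor the PPE. We need three facts.

*(a) A node with two children whose values are comparable under $\gg$ is not special.* Otherwise $x\gg t\gg y$, contrary to $y\succ_{\rm Mary}x$.

*(b) Replacing a node that is not a promiser by its value changes no other value. If that node is reached, its value is the outcome of the game.* The first statement holds because the rule looks past a child's value only when that child is a promiser, and turning a node into a leaf of the same value creates no special node. The second follows by tracing the root's value down the tree.

*(c) A context that accepts $p$ accepts every $p'\gg p$.* Replace $p$ by $p'$ and follow the path upwards. We check that each node that had value $p$ now has value $p'$.

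A nonspecial node that took $p$ from a child still prefers that child. It has not become special, since $x\gg p'$ would imply $x\gg p$. At a special node with $x=p$, there are two cases. If Mary still prefers $y$, the node remains special and has value $p'$. Otherwise the former promiser has value $p'\gg t$, and by (a) the node again has value $p'$. This proves (c).

We now check Principle 1. For a subgame whose root is not a promiser, it follows from (b). So let $v$ be the promiser of a special node $u$. Note that $u$ is not itself a promiser.

If $v$ is reached, its anticipated outcome is $x$. After the replacement, $u$ still has value $x$ by (a), so the solution is unchanged.

If $v$ is not reached, neither is $u$. By (b), the context of $u$ rejects $x$, and by (c) it rejects $t$. Replacing $v$ by its own solution $y$ gives $u$ the value $t$. So $u$ remains unreached.

For Principle 2, a reached last mover passes up her favorite outcome only at a promiser. Replacing that promiser by her favorite outcome $y$ gives its parent the value $t$, so $y$ is rejected. ∎

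The same construction works on the domain of Theorem 1 if $\gg$ means "better for every player in $N$". It gives a third solution satisfying Principles 1 and 2, which depends on bystanders' payoffs.

**Proof of Theorem 3(2).** The SPE and the PPE qualify by Proposition 1. Let $F$ be ordinal, satisfy strong anticipation and Principle 2, and differ from the SPE. Then there is a promise game $H$. Under strong anticipation, the replacements in the proof of Lemma 2(2) give the following.

$(*)$ *If $K$ is not reached in $D[K]$, the behavior above the blank is the same in $D[F(K)]$ and in $D[s(K)]$.*

Let $m$ be either player and $j$ the other. Name the outcomes $F(H)$ and $s(H)$ as $y$ and $y'$, in such a way that $y\succ_m y'$. Choose $x$ and $t$, avoiding ties, with
$$y\succ_m x\succ_m y',\qquad x\succ_j t\succ_j o\quad\text{for every outcome $o$ of $H$}.$$

By Lemma 2(1), $H$ is not reached in $\langle t,\langle x,H\rangle_m\rangle_j$. By Lemma 2(3), $x$ is reached when $H$ is replaced by $y'$. By $(*)$, it is also reached when $H$ is replaced by $y$. The position of $t$ in $m$'s ranking was arbitrary. Ordinality therefore gives, for either assignment of the two roles,
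$$F\big(\langle t,\langle x,y\rangle_m\rangle_j\big)=x\quad\text{whenever } x\succ_j t\succ_j y \text{ and } y\succ_m x. \tag{1}$$

Next we show that each player $m$ one-boxes in every context $C$. As in Lemma 4, we use induction on the number of elements of $X$ that she prefers to her best accepted element $x$. The base case is Lemma 2(3).

Write $X=\{a,x\}\cup Z$ with $a\succ_m x$, so that $C$ rejects $a$. Avoiding ties, choose outcomes $c,e$ with $x\succ_m c\succ_m e$ and $e\succ_j a$. Put
$$K=\langle c,\langle a,e\rangle_j\rangle_m .$$
Then $s(K)=c$, and (1) with the roles exchanged gives $F(K)=a$.

Suppose that $K$ is reached in $C[\langle K,x,Z\rangle_m]$, with outcome $o$. By Lemma 2(1), $C$ accepts $o$, so $o\in\{c,e\}$. By the same lemma, $o$ is reached in $C[\langle o,x,Z\rangle_m]$. This violates Principle 2, because $x$ is accepted and is better for $m$. So $K$ is not reached.

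By $(*)$, the behavior at $m$'s node is the same in $C[\langle a,x,Z\rangle_m]$ as in $C[\langle c,x,Z\rangle_m]$. In the latter game, $x$ is reached by induction. Hence $m$ one-boxes in $C$.

Step 2 of the proof of Theorem 1 uses only this conclusion, Lemma 1 and Principle 1. It shows that $F$ is the PPE. ∎
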